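# Flexibility of Congruent Potentials and the Failure of Caffarelli's Theorem for Wasserstein-2 Barycenters in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for continuous Wasserstein-2 barycenter solvers depend on Lipschitz bounds for the transport maps. For two inputs that are strongly log-concave and log-smooth, Caffarelli's contraction theorem supplies such bounds. We show that there is no analogue for $N\ge3$ inputs in any fixed dimension $D\ge2$, even when the Hessians of their log-densities are uniformly within an arbitrary $\varepsilon>0$ of that of the standard Gaussian. The reason is a flexibility theorem. Take any smooth congruent system of potentials on $\mathbb R^{D-1}$ with positive definite Hessians, equal to $\|z\|^2/2$ outside a compact set. Up to a constant, it is exactly the restriction to a hyperplane of the optimal potentials of such inputs. For $N,D\ge3$ and $(N,D)\neq(3,3)$, we also construct such inputs whose barycenter satisfies no Poincaré inequality, and so is not the output of any Lipschitz generator with Gaussian noise. The irregularities in our examples lie in the tails of the distributions.

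## 1 Introduction

Korotin et al. (2021) compute the Wasserstein-2 barycenter of continuous measures by optimizing over convex potentials tied together by one linear identity, *congruence*. Their error bounds involve the smoothness constants of the potentials. Statistical rates for barycenters use similar assumptions (Chewi et al., 2020; Le Gouic et al., 2023).

These assumptions concern the unknown solution, and one would like to derive them from the inputs. For two inputs this is possible: optimal maps between strongly log-concave, log-smooth measures are Lipschitz (Caffarelli, 2000). For more inputs, congruence already makes the maps *from* the barycenter Lipschitz. The question concerns the maps *to* the barycenter, which are the ones used for sampling. More generally, what do well-conditioned inputs impose on the optimal potentials besides congruence?

In this paper, we show that along hyperplanes they impose nothing else. All our inputs are *almost Gaussian*: their log-densities differ from the standard Gaussian one by a function whose derivatives of orders $2,\dots,k$ are uniformly as small as we wish. For arbitrary positive weights, we prove the following.

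- **Flexibility.** For $N\ge3$ and $D\ge2$, the optimal potentials can be prescribed on a sequence of distant hyperplanes, within a dense class of smooth congruent systems (Theorem 4.1).
- **Lipschitz maps.** Caffarelli's theorem extends to barycenters exactly when $N=2$ or $D=1$. In all other cases, the maps to the barycenter and the multi-marginal maps can have no modulus of continuity (Theorem 4.2).
- **Lipschitz generators.** For $N,D\ge3$ and $(N,D)\ne(3,3)$, the barycenter can have an infinite Poincaré constant (Theorem 4.3).

The dimension is fixed throughout, so the results also exclude bounds with dimension-dependent constants. The proofs rest on one observation: far from the origin, the Monge–Ampère system of the barycenter problem contains a wave equation that the inputs can steer.

## 2 Preliminaries

We fix $N\ge2$ weights $\alpha_n>0$ with $\sum_n\alpha_n=1$, a number $\varepsilon\in(0,1)$ and an integer $k\ge2$. We write $\gamma$ for the standard Gaussian measure. "Smooth" means $C^\infty$ unless a constant is specified.

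**Wasserstein-2 barycenter.** Let $\mathbb W_2^2$ be the optimal transport cost for $\|x-y\|^2/2$. For absolutely continuous $\mathbb P_1,\dots,\mathbb P_N$ on $\mathbb R^D$ with finite second moments, the barycenter $\overline{\mathbb P}$ is the unique minimizer of $\sum_n\alpha_n\mathbb W_2^2(\mathbb P_n,\cdot)$ (Agueh & Carlier, 2011). We denote the optimal map from $\mathbb P_n$ to $\overline{\mathbb P}$ by $\nabla\psi_n^*$ and the convex conjugate of $\psi^*_n$ by $u_n$. The compositions $\nabla u_m\circ\nabla\psi_n^*$ are the multi-marginal maps of Gangbo & Święch (1998).

**Congruence.** Finite convex functions $u_1,\dots,u_N$ form a **congruent system** if
$$\sum_{n=1}^N\alpha_nu_n(y)=\frac{\|y\|^2}{2}\qquad\text{for all }y.\tag{1}$$
Then $0\preceq\nabla^2u_n\preceq I/\alpha_n$.

If (1) holds and $\mathbb P$ has a finite second moment, then $\mathbb P$ is a barycenter of the measures $\mathbb P_n=\nabla u_n\sharp\mathbb P$. Indeed, let $\psi_n$ be the conjugate of $u_n$. For every $\mathbb Q$,
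$$\mathbb W_2^2(\mathbb P_n,\mathbb Q)\ge\int\Big(\frac{\|x\|^2}2-\psi_n\Big)d\mathbb P_n+\int\Big(\frac{\|y\|^2}2-u_n\Big)d\mathbb Q,$$
with equality for $\mathbb Q=\mathbb P$. The last terms cancel in the weighted sum.

**Profiles.** Put $d=D-1$, write $y=(y_0,z)\in\mathbb R\times\mathbb R^d$, and let $E=\{a\in\mathbb R^N:\sum_n\alpha_na_n=0\}$. The set of **profiles** is
$$\mathcal U=\{w\in C_c^\infty(\mathbb R^d;E):\ I+\nabla^2w_n\succ0\text{ everywhere, for all }n\}.$$
Each profile gives a congruent system $\|z\|^2/2+w_n(z)$ on $\mathbb R^d$.

**Almost Gaussian measures.** For smooth $F$, let $[F]=\max_{2\le j\le k}\sup\|\nabla^jF\|$. The class $\mathcal G$ consists of the probability measures proportional to $e^{-F}\gamma$ with $[F]\le\varepsilon$. The Hessians of their negative log-densities lie between $(1-\varepsilon)I$ and $(1+\varepsilon)I$.

We call a barycenter **regular** if it has a smooth positive density, the $u_n$ can be chosen congruent, and each $\nabla u_n$ is a smooth diffeomorphism of $\mathbb R^D$.

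**Poincaré constant.** We write $C_P(\mathbb Q)$ for the least $C$ such that $\operatorname{Var}_{\mathbb Q}f\le C\int\|\nabla f\|^2d\mathbb Q$ for all $f\in C_c^\infty$. Every measure in $\mathcal G$ has $C_P\le1/(1-\varepsilon)$ (Brascamp & Lieb, 1976).

## 3 Related Work

**Lipschitz bounds for two measures.** Caffarelli (2000) shows that the optimal map from $e^{-V}$ to $e^{-W}$ is $\sqrt{\Lambda/\lambda}$-Lipschitz if $\nabla^2V\preceq\Lambda I$ and $\nabla^2W\succeq\lambda I\succ0$. Chewi & Pooladian (2023) give another proof of this form. Recent extensions, such as Ammari & Figalli (2026), also concern two measures.

**Regularity of barycenters.** Agueh & Carlier (2011) bound the barycenter's density and derive its Monge–Ampère system. For Gaussian inputs the maps are affine, and spectral bounds on the covariances pass to the barycenter (Altschuler et al., 2021). Carlier et al. (2021) apply Caffarelli's theorem to *entropy-penalized* barycenters, with constants that blow up as the penalty vanishes.

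Log-concavity is preserved on the line (Zobel & Munk, 2026). In the plane, two convex supports can have a nonconvex interpolant (Santambrogio & Wang, 2016). Gozlan et al. (2026) give two planar measures that satisfy Poincaré inequalities while their interpolants do not. Neither counterexample has inputs in $\mathcal G$. For two such inputs, Caffarelli's theorem rules out the behavior found here.

**Techniques.** Korotin et al. (2022) build inputs with a known barycenter by pushing a measure forward through a congruent system. We use the same device, and the work lies in making the inputs almost Gaussian. The Lie bracket argument in Lemma A.2 is adapted from ensemble control of the Bloch equations (Li & Khaneja, 2009; Beauchard et al., 2010). Lemma A.4 uses the Fischer inner product (Shapiro, 1989) and the argument of Brelot & Choquet (1955) on nonnegative factors of harmonic polynomials.

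## 4 Results

### 4.1 Prescribing the Optimal Potentials

**Theorem 4.1.** *Let $N\ge3$, $D\ge2$, and let $w^1,w^2,\dots\in\mathcal U$ be any sequence of profiles. There are $\mathbb P_1,\dots,\mathbb P_N\in\mathcal G$ with a regular barycenter, and numbers $K_j\to\infty$, such that for all $n,j$ and $z\in\mathbb R^{D-1}$,*
$$u_n(K_j,z)=\frac{K_j^2+\|z\|^2}2+w_n^j(z),\qquad|\partial_{y_0}u_n(K_j,z)-K_j|\le\frac1j.\tag{2}$$

We prove this and the next two theorems in Appendix A. The profiles need not be small in any norm, however small $\varepsilon$ is.

Hyperplanes cannot be replaced by open sets. Suppose that $\nabla^2u_n=a_nI$ with $a_n>0$ on an open set, for all $n$. Differentiating the change-of-variables formula twice then gives $a_n^2/a_m^2\le(1+\varepsilon)/(1-\varepsilon)$.

### 4.2 Deciding When the Maps Are Lipschitz

**Theorem 4.2.**

*(i) If $N=2$ or $D=1$, then for all inputs in $\mathcal G$ the maps $\nabla\psi_n^*$ are $\sqrt{(1+\varepsilon)/(1-\varepsilon)}$-Lipschitz.*

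*(ii) If $N\ge3$ and $D\ge2$, there are inputs in $\mathcal G$ with a regular barycenter, and numbers $K_j\to\infty$, with two properties. First, every congruent system on $\mathbb R^{D-1}$ is a locally uniform limit of a subsequence of $\big(u_n(K_j,\cdot)-K_j^2/2\big)_{n\le N}$. Second, each map $T=\nabla\psi^*_n$, and each map $T=\nabla u_m\circ\nabla\psi_n^*$ with $m\ne n$, satisfies*
$$\sup_{\|x-x'\|\le\delta}\|T(x)-T(x')\|=\infty\qquad\text{for every }\delta>0.\tag{3}$$

Informally, three fixed almost Gaussian measures can display every behavior that congruence allows in one dimension less.

### 4.3 Ruling Out Lipschitz Generators

Theorem 4.2 leaves open whether some other Lipschitz map generates the barycenter. The next result gives an obstruction in the barycenter itself.

**Theorem 4.3.**

*(i) Let $D=4$ and $N\ge3$, or $D=3$ and $N\ge4$. There are inputs $\mathbb P_n^r\propto e^{-F_n^r}\gamma$ in $\mathcal G$, $0\le r\le r_0$, with all $F_n^r$ supported in one compact set and $F_n^r\to F_n^0$ in $C^\infty$ as $r\to0$, such that:*

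- *for $r>0$, the barycenter is regular and $C_P(\overline{\mathbb P}^r)\ge c/r$, with $c>0$ independent of $r$;*
- *for $r=0$, the barycenter's density is smooth and vanishes at one point, and none of the maps $\nabla\psi_n^*$ is locally Lipschitz.*

*(ii) Let $N,D\ge3$ and $(N,D)\ne(3,3)$. There are inputs in $\mathcal G$ with a regular barycenter such that $C_P(\overline{\mathbb P})=\infty$. In particular, $\overline{\mathbb P}$ is not a Lipschitz image of an input, or of a Gaussian measure of any dimension.*

### 4.4 Deriving the Wave Equation

We outline the mechanism. Near a distant hyperplane $y_0=K$, put $t=\log(y_0/K)$ and $u_n=\|y\|^2/2+v_n(t,z)$. As $K\to\infty$, the change-of-variables formulas say that
$$\partial_tv_n+z\cdot\nabla v_n+\tfrac12\|\nabla v_n\|^2-\log\det(I+\nabla^2v_n)+F_n(t,z+\nabla v_n)$$
does not depend on $n$. This is an evolution equation in $t$, with the $F_n$ as controls.

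Membership in $\mathcal G$ restricts the curvature of $F_n$ in $z$, but not its slope. We can therefore use large slopes $\beta_n(t)$ in the direction $z_1$ for a short time. The leading terms are then
$$\partial_tv_n+\beta_n\partial_1v_n=\sum_m\alpha_m\beta_m\partial_1v_m.\tag{4}$$
This is a symmetric hyperbolic system on $E$.

For $N=2$, the space $E$ is a line and (4) only translates a profile. For $N\ge3$, different choices of $\beta$ do not commute. They can split any profile into many small, separated copies while all potentials stay convex. The small curvature allowed in $F_n$ suffices to create and remove these copies. For Theorem 4.3, we steer the system to a degenerate solution whose density almost vanishes on a small closed surface.

## 5 Consequences and Limitations

Consider the inputs of Theorem 4.2(ii). The $\mathcal B$-Lipschitz maps form a closed subset of $\mathcal L^2(\mathbb P_n)$ that does not contain $\nabla\psi_n^*$. Thus any fixed smoothness constant $\mathcal B$ in the bounds of Korotin et al. (2021) leaves a positive approximation error, whatever the architecture. Their theorems remain valid, but a value of $\mathcal B$ that covers the optimal potentials need not exist.

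For the inputs of Theorem 4.3(ii), the same holds for $L$-Lipschitz generators with standard Gaussian noise. Their outputs satisfy $C_P\le L^2$, and this condition is closed under weak convergence.

The irregularities occur in regions of very small mass, and we do not claim that these approximation errors are large. We leave open whether the Poincaré inequality can fail for inputs in $\mathcal G$ when $D=2$ or $(N,D)=(3,3)$.

## A Proofs

We give $\mathbb R^N$ the inner product $\langle a,b\rangle=\sum_n\alpha_na_nb_n$. The orthogonal projection onto $E$ is $(\Pi a)_n=a_n-\sum_m\alpha_ma_m$.

For functions of $(t,z)$, the symbol $\nabla$ means $\nabla_z$, and $\partial_1=\partial_{z_1}$. In any dimension, $\chi$ denotes a smooth cutoff with values in $[0,1]$, equal to $1$ on the unit ball and supported in the ball of radius $2$.

### A.1 Building the Inputs from Potentials

For $h\in(0,1]$, use the coordinates $(t,z)$ given by $y=(e^t/h,z)$ on $\{y_0>0\}$. For $v\in C_c^\infty(\mathbb R^{1+d};E)$, set $u_n(y)=\|y\|^2/2+v_n(t,z)$, with $u_n=\|y\|^2/2$ for $y_0\le0$. Then (1) holds.

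The Hessian of $u_n$, the gradient map of $u_n$ in these coordinates, and its Jacobian with respect to $\gamma$ are
$$M^h[v_n]=\begin{pmatrix}1+h^2e^{-2t}(\partial_t^2v_n-\partial_tv_n)&he^{-t}\nabla\partial_tv_n^{\top}\\he^{-t}\nabla\partial_tv_n&I+\nabla^2v_n\end{pmatrix},$$
$$\Phi^h[v_n]=\big(t+\log(1+h^2e^{-2t}\partial_tv_n),\ z+\nabla v_n\big),$$
$$J^h[v_n]=\det M^h[v_n]\cdot\exp\Big(-\partial_tv_n-\tfrac12h^2e^{-2t}(\partial_tv_n)^2-z\cdot\nabla v_n-\tfrac12\|\nabla v_n\|^2\Big).$$
These expressions also make sense at $h=0$. There we have
$$\Pi\log J^0[v]=X(v)-\partial_tv,\qquad X(v):=\Pi\Big(\log\det(I+\nabla^2v_n)-z\cdot\nabla v_n-\tfrac12\|\nabla v_n\|^2\Big)_{n\le N}.\tag{5}$$

**Blocks.** Let $G\in C_c^\infty(\mathbb R^{1+d})$, and let the box $\{|t|\le T,\|z\|\le T\}$ contain the supports of $v$ and $G$. Suppose that $M^h[v_n]\succ0$ except at one point at most. Then $u_n$ is strictly convex. Its gradient is a homeomorphism equal to the identity outside the box, so it preserves the box. Define
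$$\rho=e^{-G}\prod_nJ^h[v_n]^{\alpha_n},\qquad f^h_n=\big(G+(\Pi\log J^h[v])_n\big)\circ\Phi^h[v_n]^{-1}.\tag{6}$$
Let $F_n$ be $f_n^h$ in the original coordinates, and put $F_n=0$ and $\rho=1$ outside the box.

Since $\rho=J^h[v_n]\,e^{-f_n^h\circ\Phi^h[v_n]}$, the gradient of $u_n$ pushes $\rho\gamma$ forward to $e^{-F_n}\gamma$. Since $\partial_{y_0}=he^{-t}\partial_t$, whenever $f^h_n$ is smooth we have
$$[F_n]\le\max_{2\le j\le k}\sup\|\nabla_z^jf_n^h\|+C_T\,h\,\|f_n^h\|_{C^k}.\tag{7}$$
We call $(u,\rho,F)$ a **block** if every $F_n$ is smooth and $[F_n]\le\varepsilon$. By §2, after a common normalization, $\rho\gamma$ is the barycenter of the measures $e^{-F_n}\gamma\in\mathcal G$. It is regular if there is no exceptional point.

**Superposition.** Take a sequence of blocks whose boxes in $\mathbb R^D$ are disjoint and tend to infinity. Define $u,\rho,F$ box by box, with the values $\|y\|^2/2$, $1$, $0$ elsewhere. Convexity, congruence, the pushforward identity and the bound $[F_n]\le\varepsilon$ all persist.

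The measures $e^{-F_n}\gamma$ have finite mass and second moment because $\varepsilon<1$. So does $\rho\gamma$, by the pushforward identity and the gradient of (1). Hence $\rho\gamma$ is again the barycenter after normalization.

We will also use the following cutoff.

**Lemma A.1.** *Let $w:\mathbb R^d\to E$ be smooth with bounded Hessian, and let $I+\nabla^2w_n\succeq\delta I$ on $\{\|z\|\ge1\}$ for some $\delta\in(0,1]$. For all large $L$, there is $\tilde w\in C_c^\infty(\mathbb R^d;E)$ equal to $w$ on $\{\|z\|\le e^L\}$, with $I+\nabla^2\tilde w_n\succ0$ on $\{\|z\|\ge1\}$.*

*Proof.* Let $\eta=1$ on the unit ball and $\eta=\chi(L^{-1}\log\|z\|)$ outside it, and put $\tilde w=\eta w$. For $\|z\|\ge1$ we have $|w|\le C\|z\|^2$ and $\|\nabla w\|\le C\|z\|$. Therefore
$$I+\nabla^2\tilde w_n=(1-\eta)I+\eta(I+\nabla^2w_n)+O(1/L).\qquad\square$$

### A.2 Dispersing a Profile

For $\beta\in\mathbb R^N$, define the symmetric operator $S_\beta$ on $E$ by $S_\beta a=\Pi(\beta_na_n)_{n\le N}$. With time variable $\sigma$, equation (4) becomes
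$$\partial_\sigma v+S_{\beta(\sigma)}\partial_1v=0.\tag{8}$$
For constant $\beta$, it translates each component of $v$ in an eigenbasis of $S_\beta$. Piecewise constant controls therefore preserve $C_c^\infty(\mathbb R^d;E)$.

**Lemma A.2.** *Let $N\ge3$, $w\in\mathcal U$ and $\delta>0$. There is a piecewise constant $\beta$ on $[0,1]$ such that the solution of (8) with $v(0)=w$ stays in $\mathcal U$ and satisfies $\|v(1)\|_{C^{k+2}}<\delta$.*

*Proof.* **Step 1: paths that can be tracked.** Let $\xi$ be the frequency dual to $z_1$. The solution operator of (8) is a Fourier multiplier $U_\sigma(\xi)$, unitary on the complexification of $E$.

Call a path of multipliers *trackable* if it is a limit of such paths $U_\sigma$, uniformly in $\sigma\in[0,1]$ and locally uniformly in $\xi$. Limits of trackable paths are trackable. So are their concatenations, since rescaling time amounts to rescaling $\beta$.

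Let $\mathfrak L$ be the set of continuous skew-Hermitian matrix functions $A(\xi)$ such that $\sigma\mapsto e^{\sigma cA}$ is trackable for every $c\in\mathbb R$. It contains $i\xi S_\beta$ and is closed under locally uniform limits. It is also a real Lie algebra. Indeed, locally uniformly in $\xi$,
$$e^{A/j}e^{B/j}=e^{(A+B)/j}+O(j^{-2}),$$
$$e^{A/\sqrt j}e^{B/\sqrt j}e^{-A/\sqrt j}e^{-B/\sqrt j}=e^{[A,B]/j}+O(j^{-3/2}).$$
Repeat either product $j$ times. By unitarity the errors add, and within each repetition the path moves by $O(j^{-1/2})$. Thus the whole path of $A+B$, or of $[A,B]$, is tracked.

**Step 2: generating the algebra.** Let $\mathfrak S$ be the space of symmetric operators $S$ on $E$ such that $i\phi(\xi)S\in\mathfrak L$ for every odd continuous real function $\phi$. We claim that $\mathfrak S$ contains all traceless $S$.

Let $a_n$ be the normalized projection onto $E$ of the $n$-th coordinate vector, and let $T_n$ be the orthogonal projection onto $a_n$. If $\beta$ is that coordinate vector, then $S_\beta=(1-\alpha_n)T_n$. Hence $i\xi T_n\in\mathfrak L$. The $a_n$ span $E$, and for $n\ne m$,
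$$\langle a_n,a_m\rangle^2=\frac{\alpha_n\alpha_m}{(1-\alpha_n)(1-\alpha_m)}\in(0,1).$$
The upper bound uses $N\ge3$.

Put $T_\pm=T_1\pm T_2$. Computing in the basis $a_1\pm a_2$ of their span gives
$$[T_+,[T_+,T_-]]=4\langle a_1,a_2\rangle^2T_-.$$
Repeated brackets with $i\xi T_+$ yield $i\xi^{2j+1}T_-\in\mathfrak L$ for all $j\ge0$. By the Weierstrass theorem, the nonzero traceless operator $T_-$ lies in $\mathfrak S$.

The operators $[T_n,T_m]=\langle a_n,a_m\rangle(a_n\otimes a_m-a_m\otimes a_n)$ span $\mathfrak{so}(E)$. Hence $\xi^2\Omega\in\mathfrak L$ for every $\Omega\in\mathfrak{so}(E)$. If $S\in\mathfrak S$, it follows that $i\xi^2\phi(\xi)[\Omega,S]\in\mathfrak L$. The functions $\xi^2\phi$ are dense among odd continuous functions, so $[\Omega,S]\in\mathfrak S$. Traceless symmetric operators form an irreducible real representation of $\mathfrak{so}(E)$, and the claim follows.

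**Step 3: choosing the path.** Fix an orthonormal basis of $E$ and a number $R$ larger than the diameter of $\operatorname{supp}w$. For large $L$, let $\kappa$ be odd and continuous on $[-\pi,\pi]$, with $\kappa(\pi)=0$ and $\kappa=1$ on $[1/L,\pi-1/L]$. Define odd, continuous, $2\pi$-periodic functions by
$$\phi_l(\theta)=\kappa(\theta)\sin\Big(L\theta^2+\frac{2\pi l}{N-1}\Big),\qquad|\theta|\le\pi,\quad l=1,\dots,N-1.$$
They sum to zero, so $A(\xi)=i\operatorname{diag}(\phi_l(R\xi))$ belongs to $\mathfrak L$.

Write $e^{i\sigma\sin\theta}=\sum_{\nu}b_\nu(\sigma)e^{i\nu\theta}$. The coefficient $b_0$ is the Bessel function of order zero. Let $\sigma_0$ be its first positive zero. On $[0,\sigma_0]$ we have $0\le b_0\le1$ and $\sum_\nu|b_\nu|\le C$.

For $\nu\ne0$, van der Corput's lemma gives $|\int_0^\pi e^{i(\nu L\theta^2-j\theta)}d\theta|\le CL^{-1/2}$, uniformly in $\nu$ and $j$. So the Fourier coefficients of $e^{i\sigma\phi_l}$ satisfy
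$$c_{l,j}(\sigma)=\frac1\pi\operatorname{Re}\int_0^\pi e^{i\sigma\phi_l(\theta)-ij\theta}d\theta=b_0(\sigma)\mathbf 1_{j=0}+O(L^{-1/2}),$$
uniformly in $l$, $j$ and $\sigma\in[0,\sigma_0]$.

The $l$-th component of $e^{\sigma A}w$ is $\sum_jc_{l,j}(\sigma)\,w^{(l)}(z_1+jR,z_2,\dots,z_d)$. The summands have disjoint supports. Consequently,
$$\|e^{\sigma A}w-b_0(\sigma)w\|_{C^{k+2}}\le CL^{-1/2}\|w\|_{C^{k+2}}.$$

The Fourier transform of $w$ decays rapidly and all multipliers are unitary. Tracking the multipliers therefore also tracks their action on $w$ in $C^{k+2}$. Thus some solution of (8) stays arbitrarily close in $C^{k+2}$ to the path $b_0(\sigma_0\sigma)w$, $\sigma\in[0,1]$. This path ends at $0$, and the matrices $I+b\nabla^2w_n$ with $b\in[0,1]$ are uniformly positive definite. $\square$

### A.3 Extending a Local Solution

For $w\in\mathcal U$ and smooth $g:\mathbb R^d\to\mathbb R^N$, put
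$$[g]_w=\max_n\,[\,g_n\circ(\mathrm{id}+\nabla w_n)^{-1}].$$
This is a seminorm in $g$. For functions supported in a fixed compact set, it is continuous in $(g,w)$ in the $C^\infty$ topology.

**Lemma A.3.** *Let $N\ge3$, and let $v:[-\tau,\tau]\times\mathbb R^d\to E$ be smooth with compact support. Suppose that $v(t)\in\mathcal U$ and $[X(v)-\partial_tv]_{v(t)}\le\varepsilon/4$ for $t\neq0$. Then there are $\tilde v\in C_c^\infty(\mathbb R^{1+d};E)$ and $G\in C_c^\infty(\mathbb R^{1+d})$ such that $\tilde v=v$ and $G=0$ for $|t|\le\tau/2$, and*
$$\tilde v(t)\in\mathcal U,\qquad[\,G+X(\tilde v)-\partial_t\tilde v\,]_{\tilde v(t)}\le\varepsilon/2\qquad\text{for all }t\ne0.\tag{9}$$

*Proof.* Define the *defect* of a pair $(v,\beta)$ by
$$\mathcal E=\partial_tv+S_{\beta(t)}\partial_1v-X(v).$$
Call the pair *good* at time $t$ if $v(t)\in\mathcal U$ and $[\mathcal E]_{v(t)}<\varepsilon/3$. This notion is invariant under translation in $t$. The given function with $\beta=0$ is good for $t\ne0$.

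**Step 1: removing a small profile.** Let $w\in\mathcal U$ with $\|w\|_{C^{k+2}}<\delta$. On $[0,1]$ or on $[-1,0]$, take $\beta=0$ and $v=(1-|t|)\,w(e^{-t}z)$. Then $\partial_tv+z\cdot\nabla v=\mp w(e^{-t}z)$.

By (5), $\|\mathcal E\|_{C^k}\le C\delta$ for small $\delta$, and hence $[\mathcal E]_v\le C'\delta$. The constants do not depend on the support of $w$. Fix $\delta$ so small that these pairs are good.

**Step 2: making a profile small.** Let $w\in\mathcal U$ be arbitrary, and let $\beta$ and the solution $v^0$ be given by Lemma A.2. Solve
$$\partial_\sigma v^1+S_\beta\partial_1v^1=X(v^0),\qquad v^1(0)=0.$$
By Duhamel's formula, $v^1$ has compact support, is smooth in $z$, and is piecewise smooth in $\sigma$.

For small $\lambda\ne0$ and $t$ between $0$ and $\lambda$, consider $(v^0+\lambda v^1)(t/\lambda)$ with the control $\lambda^{-1}\beta(t/\lambda)$. Its defect is $X(v^0)-X(v^0+\lambda v^1)$, which tends to zero with all $z$-derivatives as $\lambda\to0$. So for small $|\lambda|$ the pair is good, and it joins $w$ to a profile of $C^{k+2}$ norm less than $\delta$. Both signs of $\lambda$ are allowed.

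**Step 3: gluing.** Apply Step 2 and then Step 1, forward from $v(\tau)$ and backward from $v(-\tau)$. Extend by zero. We obtain a compactly supported pair that is good for $t\ne0$, including the one-sided limits at the finitely many junctions. The function $v$ is continuous in $t$.

Convolve $v$ and $\beta$ in $t$ with the same narrow mollifier. The new $v$ converges to the old one with all $z$-derivatives, uniformly in $t$. On $|t|\ge\tau/2$, the new defect equals the mollified old defect up to $o(1)$ in the same sense. Since $[\cdot]_w$ is a seminorm and is continuous in $w$, the new pair is good there.

On $\tau/2\le|t|\le3\tau/4$, the convergence holds in $C^\infty$ and $\beta=0$. There we join the new $v$ to the old one by a partition of unity. The resulting pair is smooth and is good for $t\neq0$.

Finally, add smooth bumps to $\beta$ at times when $v=0$, so that $\int_0^\infty\beta=\int_{-\infty}^0\beta=0$. This does not change the defect.

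**Step 4: absorbing the control.** The function $\ell(t)=-\int_0^t\Pi\beta$ has compact support and vanishes for $|t|\le\tau/2$. For large $R$, set
$$\tilde v_n=v_n+\chi(z/R)\,\ell_nz_1,\qquad H_n=(\beta_n-\ell_n)(z_1+\partial_1v_n)-\frac{\ell_n^2}2,\qquad G=\chi(z/R)\sum_n\alpha_nH_n.$$
On $\|z\|\le R$, substitution in (5) gives $X(\tilde v)-\partial_t\tilde v=\Pi H-\mathcal E$. The $n$-th component of the function in (9) is thus $H_n-\mathcal E_n$.

In this region, $H_n$ is an affine function of $z+\nabla\tilde v_n$, and $z+\nabla\tilde v_n$ differs from $z+\nabla v_n$ by a constant vector. So the region contributes at most $\varepsilon/3$ to (9).

On $\|z\|\ge R/2$ we have $v=0$. There the $z$-derivatives of order $j\ge1$ of $\tilde v$, $\partial_t\tilde v$, $G$ and $X(\tilde v)$ are $O(R^{1-j})$. In particular $I+\nabla^2\tilde v_n\succ0$. The inverse of $\mathrm{id}+\nabla\tilde v_n$ has a bounded first derivative and higher derivatives $O(1/R)$. By the chain rule, this region contributes $O(1/R)$ to (9). $\square$

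### A.4 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Fix $w\in\mathcal U$ and let $v=w+tX(w)$. The function $X(v)-\partial_tv$ vanishes at $t=0$, so Lemma A.3 applies for small $\tau$. Here (9) also holds at $t=0$.

For small $h$ we have $M^h[\tilde v_n]\succ0$ everywhere. The functions $f_n^h$ defined by (6) from $(\tilde v,G)$ converge to $f_n^0$ in $C^\infty$. By (5), (7) and (9), $[F_n]\le\varepsilon/2+o(1)$ as $h\to0$.

Thus every sufficiently small $h$ gives a block with no exceptional point. With $K=1/h$, it satisfies
$$u_n(K,z)=\frac{K^2+\|z\|^2}2+w_n(z),\qquad\partial_{y_0}u_n(K,z)=K+hX(w)_n(z).$$
Its box lies in $\{y_0\ge e^{-T}/h\}$, where $T$ does not depend on $h$.

Apply this to each $w^j$ in turn. Choose $h_j$ so small that $h_j\max_n\|X(w^j)_n\|_\infty\le1/j$, and that the new box lies in $\{y_0\ge j\}$ beyond all earlier boxes. Superposition finishes the proof. $\square$

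*Proof of Theorem 4.2.* (i) If $N=2$ or $D=1$, then $\nabla\psi_n^*=\sum_m\alpha_mT_{n\to m}$, where $T_{n\to m}$ is the optimal map from $\mathbb P_n$ to $\mathbb P_m$ (Agueh & Carlier, 2011, §6). Apply Caffarelli's theorem to each term.

(ii) Let $(\phi_n)$ be a congruent system on $\mathbb R^d$, and put $w_n=\phi_n-\|z\|^2/2$. Then $w$ is $E$-valued with bounded Hessian. Mollify it, multiply by $1-\delta$, and apply Lemma A.1. This shows that $w$ is a locally uniform limit of profiles.

By separability, some sequence $(w^j)$ in $\mathcal U$ has every such $w$ as a subsequential limit. Theorem 4.1 for this sequence gives the first property.

For the second, fix $n$ and take $\phi_n=0$ and $\phi_m=\|z\|^2/(2(1-\alpha_n))$ for $m\ne n$. Pass to the corresponding subsequence. Convergence of differentiable convex functions to a differentiable limit implies convergence of their gradients.

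Let $y_j=(K_j,0)$ and $y_j'=(K_j,z)$. Using both parts of (2), we get
$$\|\nabla u_n(y_j)-\nabla u_n(y_j')\|\to0,\qquad\|\nabla u_m(y_j)-\nabla u_m(y'_j)\|\to\frac{\|z\|}{1-\alpha_n}.$$
Since $\nabla\psi_n^*=(\nabla u_n)^{-1}$, $\|y_j-y_j'\|=\|z\|$, and $z$ is arbitrary, (3) follows. $\square$

### A.5 A Degenerate Formal Solution

For Theorem 4.3, we may split the indices into groups and use one input per group. It therefore suffices to treat two cases. In each, we choose pairwise nonparallel unit vectors $\omega_n\in\mathbb R^d$ and matrices $A_n\succeq0$ with $\ker A_n=\mathbb R\omega_n$ and $\sum_n\alpha_nA_n=I$. Let $\pi_n=I-\omega_n\omega_n^\top$.

- **Case I: $N=3$, $d=3$.** The $\omega_n$ are the coordinate vectors. The matrix $A_n$ is diagonal, with $n$-th entry $0$ and $m$-th entry $1/(1-\alpha_m)$ for $m\ne n$.
- **Case II: $N=4$, $d=2$.** Here $\omega_n=(\cos\frac{n\pi}4,\sin\frac{n\pi}4)$ and $A_n=\pi_n/(2\alpha_n)$.

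Let $c_n$ be the product of the nonzero eigenvalues of $A_n$. Define
$$\mathsf D_n=\omega_n\cdot\nabla,\qquad\mathcal D_n=\frac{\alpha_n}{c_n}\prod_{m\ne n}\mathsf D_m^2,\qquad\mathcal D=\sum_n\mathcal D_n.$$
We add a parameter $r$ and write $p=(t,z)$, $q=(r,p)$ and $Q_2=r^2-\|p\|^2$. The symbol $O_j$ denotes a formal power series in $q$ with no terms of degree below $j$.

**Lemma A.4.**

*(i) Let $g_1,\dots,g_N$ be homogeneous polynomials in $q$ of degree $j$ with $\sum_n\mathcal D_ng_n=0$. There is an $E$-valued homogeneous polynomial $\theta$ of degree $j+2$ with $c_n\mathsf D_n^2\theta_n=g_n$ for all $n$.*

*(ii) Every homogeneous polynomial $g(q)$ equals $\mathcal D(Q_2P)$ for some homogeneous polynomial $P(q)$.*

*Proof.* We use the Fischer inner product $(P,P')\mapsto(P(\partial)P')(0)$. In it, multiplication by a polynomial is adjoint to the corresponding differential operator.

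(i) Choose any homogeneous solutions of $c_n\mathsf D_n^2\theta_n=g_n$. By assumption, $\prod_n\mathsf D_n^2$ annihilates $\sum_n\alpha_n\theta_n$.

The orthogonal complement of $\ker\mathsf D_n^2$ consists of the multiples of $(\omega_n\cdot z)^2$. These squares are pairwise coprime, so $\ker\prod_n\mathsf D_n^2=\sum_n\ker\mathsf D_n^2$ in each degree. We can therefore correct each $\theta_n$ by an element of $\ker\mathsf D_n^2$ to make the weighted sum vanish.

(ii) First consider polynomials in $z$ alone. The adjoint of $P\mapsto\mathcal D(\|z\|^2P)$ is $g\mapsto\Delta(sg)$, where $s(z)\ge0$ is the symbol of $\mathcal D$.

Suppose that $g$ is homogeneous and $sg$ is harmonic. Then $sg$ is orthogonal on the unit sphere to all polynomials of lower degree, including $g$. Hence $\int sg^2=0$ and $g=0$. The adjoint is injective, so the map is onto.

For general $g$, solve $-\mathcal D(\|z\|^2P)=g$ separately for each monomial in $(r,t)$. The remaining error $(r^2-t^2)\mathcal DP$ has the same total degree as $g$ and vanishes to higher order in $(r,t)$. Repeating the procedure removes the error in finitely many steps. $\square$

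**Lemma A.5.** *There are formal power series $\hat v$ and $Q$ in $q$, with coefficients polynomial in $h$ and with $\hat v$ valued in $E$, such that*
$$\hat v_n=\tfrac12z^\top(A_n-I)z+O_4,\qquad Q=Q_2+O_3,\qquad J^h[\hat v_n]=Q^2+\|q\|^{10}\quad\text{for all }n.$$

*Proof.* We look for $\hat v_n=\frac12z^\top(A_n-I)z+\varphi_n(z)+O_6$, where $\varphi$ is an $E$-valued homogeneous quartic with $\mathsf D_n^2\varphi_n=0$.

Write $M^h[\hat v_n]$ in an orthonormal basis containing $(0,\omega_n)$. The corresponding diagonal entry is $O_4$, and the other entries of that row are $O_2$. The complementary block is a constant positive definite matrix of determinant $c_n$, plus $O_2$. The exponential factor in $J^h$ is $1+O_2$. The Schur complement formula gives two facts.

1. Without the $O_6$ terms, $J^h[\hat v_n]=-c_nB_n+O_5$. Here $B_n=(\nabla\mathsf D_n\varphi_n)^\top A_n^+(\nabla\mathsf D_n\varphi_n)$, and $A_n^+$ is the pseudoinverse.
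2. Adding a homogeneous $\theta_n$ of degree $j+2\ge6$ changes $J^h[\hat v_n]$ by $c_n\mathsf D_n^2\theta_n+O_{j+1}$.

**Degree 4.** We must solve $c_n\mathsf D_n^2\theta_n=Q_2^2+c_nB_n$. By Lemma A.4(i), it suffices that
$$\sum_n\mathcal D_n(Q_2^2+c_nB_n)=0.\tag{10}$$
In Case II the operators $\mathcal D_n$ have order six, so (10) holds with $\varphi=0$. In Case I take
$$\alpha_1\varphi_1=z_1z_2z_3^2+\lambda z_1z_2^3,\qquad\alpha_2\varphi_2=-z_1z_2z_3^2,\qquad\alpha_3\varphi_3=-\lambda z_1z_2^3.$$
The left side of (10) is then a number. It depends on $\lambda$ only through
$$\frac{1-\alpha_2}{\alpha_1}\,\partial_2^2\partial_3^2\,(z_3^2+3\lambda z_2^2)^2=\frac{24(1-\alpha_2)}{\alpha_1}\,\lambda.$$
So (10) holds for one value of $\lambda$.

**Degree $j\ge5$.** Suppose that $J^h[\hat v_n]=Q^2+\|q\|^{10}+g_n+O_{j+1}$, with $g_n$ homogeneous of degree $j$. By Lemma A.4(ii), choose a homogeneous $P$ of degree $j-2$ with
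$$2\mathcal D(Q_2P)=\sum_n\mathcal D_ng_n.$$
We take $P=0$ if the right side vanishes. By Lemma A.4(i), choose an $E$-valued $\theta$ with $c_n\mathsf D_n^2\theta_n=2Q_2P-g_n$.

Since $j\ge5$, we have $(Q+P)^2=Q^2+2Q_2P+O_{j+1}$. Replacing $(\hat v,Q)$ by $(\hat v+\theta,Q+P)$ therefore removes the error in degree $j$. We can take $P$ and $\theta$ to be fixed linear functions of $(g_n)$, so the coefficients remain polynomial in $h$. $\square$

These series need not converge. The next lemma handles the resulting errors. A function is *flat* at a point if it vanishes there with all its derivatives.

**Lemma A.6.** *Let $B$ be a compact convex neighborhood of $0$. For $h\in[0,h_0]$, let $\Psi_h:B\to B$ and $g_h:B\to\mathbb R$ be smooth, with all $q$-derivatives jointly continuous in $(h,q)$. Suppose that $\Psi_h$ is a bijection fixing $0$, that its Jacobian determinant is at least $c\|q\|^{10}$ for some $c>0$, and that $g_h$ is flat at $0$. Then $g_h\circ\Psi_h^{-1}$ is smooth and depends continuously on $h$ in $C^\infty(B)$.*

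*Proof.* For $q\ne0$, the chain rule bounds a derivative of order $j$ of $g_h\circ\Psi_h^{-1}$ at $\Psi_h(q)$ by
$$C_j\|q\|^{-20j}\max_{i\le j}\|\nabla_q^ig_h(q)\|.$$
By flatness this is $O(\|q\|)$, uniformly in $h$.

The map $(h,q)\mapsto(h,\Psi_h(q))$ is a continuous bijection of a compact set, hence a homeomorphism. So every derivative of $g_h\circ\Psi_h^{-1}$, extended by zero at the origin, is jointly continuous. By the mean value theorem, these extensions are also the derivatives at the origin. $\square$

### A.6 Proof of Theorem 4.3

By Borel's theorem with parameters, we regard $\hat v$ and $Q$ as smooth functions of $(h,r,p)$, $h\in[0,1]$, with the Taylor series of Lemma A.5. We keep $\hat v$ valued in $E$.

We will use the following observation. Let $v$ be any smooth function with the same Taylor series in $q$ as $\hat v$. Near $q=0$, uniformly in $h$,
$$J^h[v_n]=Q^2+\|q\|^{10}+\text{(flat)}\ \ge\ \tfrac12\|q\|^{10}.\tag{11}$$
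The block of $M^h[v_n]$ complementary to $(0,\omega_n)$ is positive definite there. Hence $M^h[v_n]\succ0$ for small $q\ne0$. Also, $J^h[v_n]/J^h[v_m]-1$ is a flat function divided by one satisfying (11). So $\Pi\log J^h[v]$ extends smoothly to $q=0$ and is flat there. The same statements hold on restriction to $h=r=0$.

**Step 1: a global slice.** Let $w^\circ(z)$ be $\hat v$ at $h=r=t=0$, and put $w_n^{(2)}=\frac12z^\top(A_n-I)z$.

By (11), $\det(I+\nabla^2w_n^\circ)\ge c\|z\|^4$ near $0$. The entries coupling $\omega_n$ to $\omega_n^\perp$ are $O(\|z\|^2)$. Completing the square gives, near $0$,
$$I+\nabla^2w_n^\circ\succeq c\,\pi_n+c\|z\|^4I.\tag{12}$$

The $\omega_m$ are pairwise nonparallel and $N\ge3$. So there is $c_0>0$ such that, for each $n$ and each $\|z\|\ge1$, some $m\ne n$ has $\|\pi_mz\|\ge c_0$. Let $g$ be a smooth convex function on $\mathbb R^d$ with bounded Hessian, vanishing near $0$, with $\nabla^2g\succeq I$ on $\{\|z\|\ge c_0\}$. Define an $E$-valued function $\Theta$ by
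$$\alpha_n\Theta_n(z)=\sum_mg(\pi_mz)-N\,g(\pi_nz).$$
It vanishes near $0$ and has bounded Hessian. Since $\pi_m+\pi_n\succ0$ for $m\neq n$,
$$\nabla^2\Theta_n\succeq c\,\mathbf 1_{\|z\|\ge1}\,I-C\pi_n.\tag{13}$$

For small $s>0$, let
$$w'=w^{(2)}+\chi(z/s)\,(w^\circ-w^{(2)})+s^3\,\Theta(z/s).$$
On $0<\|z\|\le s$, (12) and (13) give $I+\nabla^2w_n'\succ0$. On $\|z\|\ge s$, the middle term has Hessian $O(s^2)$, so
$$I+\nabla^2w'_n\succeq A_n-Cs\,\pi_n+(cs-Cs^2)I\succeq\tfrac12cs\,I.$$
Lemma A.1 now gives $w\in C_c^\infty(\mathbb R^d;E)$, equal to $w^\circ$ near $0$, with $I+\nabla^2w_n\succ0$ for $z\ne0$.

**Step 2: extending in $t$.** Put
$$v'(t,z)=w(z)+\chi(z)\big(\hat v(0,0,t,z)-w^\circ(z)\big).$$
This agrees with $\hat v(0,0,\cdot)$ near $p=0$, and with $w$ at $t=0$. By the observation above, $Y(z)=\Pi\log J^0[v'](0,z)$ is smooth, compactly supported and flat at $0$.

Let $v=v'+tY$. It has the same Taylor series at $p=0$ as $v'$. By (5), $\Pi\log J^0[v]$ vanishes on the whole hyperplane $t=0$.

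For small $\tau$ we have $v(t)\in\mathcal U$ when $0<|t|\le\tau$. This follows from (11) near $p=0$ and from continuity elsewhere. By Lemma A.6 without parameters, the function $(\Pi\log J^0[v])_n\circ\Phi^0[v_n]^{-1}$ is smooth on the strip $|t|\le\tau$. It has compact support and vanishes at $t=0$.

After decreasing $\tau$, the hypotheses of Lemma A.3 hold. Let $\tilde v$ and $G$ be the functions it provides.

**Step 3: restoring the parameters.** Set
$$v^{h,r}(p)=\tilde v(p)+\chi(p)\big(\hat v(h,r,p)-\hat v(0,0,p)\big).$$
This has the same Taylor series in $q$ as $\hat v$, and it converges to $\tilde v$ in $C^\infty$ as $(h,r)\to0$.

For small $h$ and $|r|$, we therefore have $M^h[v_n^{h,r}]\succ0$ except at $q=0$. Near $q=0$ this is (11), and elsewhere it follows by continuity. Moreover, $G+(\Pi\log J^h[v^{h,r}])_n$ is smooth in $q$ and flat at $0$, because $G=0$ near $p=0$.

Apply Lemma A.6 to $\Psi_h(r,p)=(r,\Phi^h[v_n^{h,r}](p))$. The functions $f_n^{h,r}$ of (6) are smooth, and they depend continuously on $(h,r)$ in $C^\infty$. By (9) and continuity at $t=0$, the $z$-derivatives of $f_n^{0,0}$ of orders $2,\dots,k$ have norm at most $\varepsilon/2$.

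By (7), there is $h_0>0$ such that we obtain a block for all $0<h\le h_0$ and $0\le r\le h_0$. It has no exceptional point when $r>0$. Its density $\rho=J^h[v_1^{h,r}]\,e^{-f_1^{h,r}\circ\Phi^h}$ is smooth, and near $q=0$,
$$\tfrac12\big(Q^2+\|q\|^{10}\big)\le\rho\le2\big(Q^2+\|q\|^{10}\big).\tag{14}$$

**Step 4: estimating the Poincaré constant.** Fix $h\in(0,h_0]$. Constants may now depend on $h$, but not on $r$. Near $p=0$, the coordinates $p$ and $y$ are bi-Lipschitz equivalent, and the Gaussian density is bounded above and below.

As $r\to0$,
$$r^{-2}Q(h,r,rp')\to1-\|p'\|^2\qquad\text{in }C^1(\|p'\|\le2).\tag{15}$$
Let $\zeta$ be smooth, with $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$. Define $\eta_r=\zeta(Q/r^5)$ on $\|p\|\le2r$ and $\eta_r=0$ elsewhere. For small $r$ this function is smooth, because $Q<0$ near $\|p\|=2r$.

On $\|p\|\le r/2$ we have $\eta_r=1$ and $\rho\ge cr^4$. The gradient of $\eta_r$ is supported in the shell $\{\|p\|\le2r,\ 0\le Q\le r^5\}$. By (15), this shell has volume $O(r^{D+3})$, and on it the gradient is $O(r^{-4})$. By (14), $\rho=O(r^{10})$ there. Thus
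$$\int\eta_r^2\,\rho\,d\gamma\ge c\,r^{D+4},\qquad\int\|\nabla_y\eta_r\|^2\rho\,d\gamma\le C\,r^{D+5}.\tag{16}$$
For any probability measure $\mathbb Q$, the Cauchy–Schwarz inequality gives
$$\operatorname{Var}_{\mathbb Q}\eta_r\ge\big(1-\mathbb Q(\operatorname{supp}\eta_r)\big)\int\eta_r^2\,d\mathbb Q.\tag{17}$$
Together, (16) and (17) give $C_P(\overline{\mathbb P}^r)\ge c/r$ for small $r>0$.

For $r=0$, the density vanishes exactly at $p=0$. Each $u_n$ has a singular Hessian there, so the inverse of its gradient is not locally Lipschitz. This proves (i).

**Step 5: superposition.** Choose $h_j\to0$ so that the boxes are disjoint. Then choose $r_j>0$ so small that the ratio of the first integral in (16) to the second is at least $j$. Superpose these blocks.

The resulting barycenter is regular. The ratios are unchanged, and the masses of the supports of the test functions tend to zero. By (17), $C_P(\overline{\mathbb P})=\infty$.

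For larger $D$, take the product of each input with a standard Gaussian in the extra variables $y'$, and add $\|y'\|^2/2$ to each $u_n$. The barycenter becomes $\overline{\mathbb P}\otimes\gamma$, whose Poincaré constant is still infinite.

Finally, an $L$-Lipschitz image of a Gaussian or of an input has Poincaré constant at most $L^2$ times that of its source, which is finite. This proves (ii). $\square$
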